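# Sharp Optimistic Rates for Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), examples arrive in random bags of size $k$, and the learner sees only the number of positive labels in each bag. Li et al. (2024) proved that $n$ bags suffice for excess risk $\widetilde O\big(k\sqrt{Ld/n}+k^2d/n\big)$, where $d$ is the VC dimension and $L$ is the best error in the class. We determine the optimal leading term, including its constant, for each class $\mathcal F$ separately. Up to a factor that tends to one as $d$ grows, it equals
$$\Gamma(\mathcal F)\sqrt{\frac{2L}{\kappa(k,L)\,n}}.$$
Here $\Gamma(\mathcal F)$ depends only on the class, and $\kappa$ does not depend on the class. Thus one bag is worth $\kappa(k,L)$ labeled examples for every class of large VC dimension. The exchange rate $\kappa$ is the value of a four-parameter optimization problem. It equals $(1-(1-2L)^k)/(2L)$ when $L\le 1/(4k-2)$ or $L=1/2$, and is strictly smaller for fixed $0<L<1/2$ and large $k$. Our upper bound holds at finite sample sizes, is uniform in $k$ and $L$, and is attained without knowing $L$.

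## 1 Introduction

LLP models supervised learning when labels are released only in aggregate, as happens in advertising measurement and in elections. The learner must classify individual instances, but each training signal describes a whole bag of them. Whoever chooses the bag size needs to know how much data the aggregation wastes. We answer this question with a sharp constant.

**Problem Formulation.** Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $P$ on $\mathcal X$. A bag consists of $k$ independent draws $(x_j,y_j)\sim\mathcal D$. The learner observes $x_1,\dots,x_k$ and $\sum_jy_j$ for each of $n$ independent bags. Write $\mathcal L(f)=\mathbb P[f(x)\ne y]$. For a class $\mathcal F$ of VC dimension $d\ge1$, let $L^\star=\inf_{f\in\mathcal F}\mathcal L(f)$. For $L\in[0,1/2]$, the minimax excess risk is
$$R_n(\mathcal F,k,L)=\inf_{\widehat f}\ \sup_{\mathcal D:\ \min\{L^\star,1/2\}\le L}\ \big(\mathbb E\,\mathcal L(\widehat f)-L^\star\big).$$
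Learners may be randomized and improper. The case $k=1$ is supervised learning, and $L=1/2$ places no restriction on $\mathcal D$.

Li et al. (2024, Theorems 2 and 3) showed that a debiased square loss rule and the EasyLLP rule both satisfy, with probability $1-\delta$,
$$\mathcal L(\widehat f)\le L^\star+\widetilde O\left(\sqrt{\frac{L^\star k^2(d+\log(1/\delta))}{n}}+\frac{k^2(d+\log(1/\delta))}{n}\right).\tag{1}$$
They asked for the optimal dependence on $k$, and observed that it can vary with the class.

**Notation.** The letter $C$ denotes absolute constants, which $\lesssim$ and $\asymp$ hide. We set $\ell=\log(8nk)$ and $v=L+1/k$, and write $\Phi$ for the standard normal distribution function. We make the usual measurability assumptions.

### 1.1 Our Contributions

**An Exchange Rate and a Class Constant (Section 2):** We define $\kappa(k,L)$ through the Fisher information in one bag, and show that
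$$\frac{k}{1+2L(k-1)}\le\kappa(k,L)\le\frac{1-(1-2L)^k}{2L}.$$
The upper value is exact when $L\le1/(4k-2)$. For example, $\kappa(10,\,0.025)\approx8.03$. We define $\Gamma(\mathcal F)\asymp\sqrt d$ as the value of a Gaussian decision problem that involves neither $k$ nor $L$.

**A Preliminary Rule (Section 3):** A tournament run on residuals satisfies (1) with $L^\star+1/k$ in place of $k^2$, once $n$ exceeds $\widetilde O(d+\log(1/\delta))$. This is the first step of our main rule.

**Sharp Optimistic Rates (Section 4):** Our main theorem gives a rule that, with $L=\min\{L^\star,1/2\}$ and $\kappa=\kappa(k,L)$, satisfies
$$\mathbb E\,\mathcal L(\widehat f)\le L^\star+\big(1+Cd^{-1/3}\big)\,\Gamma(\mathcal F)\sqrt{\frac{2L}{\kappa n}}+\frac{\ell^{C_d}}{\kappa n}$$
whenever $n\ge\ell^{C_d}$. The exponent $C_d$ depends only on $d$.

**Lower Bounds for Every Class (Section 5):** For every $\mathcal F$, $k$ and $L>0$, no rule improves this leading term by more than a fraction $O((\log(2d)/d)^{1/3})$. Hence $n$ bags and $\kappa n$ labeled examples have the same minimax risk, asymptotically in $n$ and then in $d$. For the class in the lower bound of Li et al. (2024), that risk is $(1+o(1))\sqrt{L\log|\mathcal F|/(\kappa n)}$.

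### 1.2 Related Work

**Learning from Label Proportions.** Yu et al. (2014) analyzed proportion matching, and Busa-Fekete et al. (2023) introduced EasyLLP. Three later papers remove the polynomial growth in $k$ seen in (1). Busa-Fekete et al. (2025) treat finite classes under square loss, with rates of order $1/n$ when the class contains the regression function and $1/\sqrt n$ otherwise, up to logarithms. Applebaum et al. (2025) treat general losses with a centered covariance estimator and a median-of-means tournament (Lugosi and Mendelson, 2020). Our Section 3 applies their approach to residuals. Chen et al. (2026) obtain the agnostic rate $O(\sqrt{d/n})$ for VC classes at constant confidence, with a matching order for $d=1$.

These guarantees value a bag at roughly one labeled example, and they do not determine sharp constants. The identity $\kappa(k,1/2)=1$ has a precedent in the information calculation of DeGroot and Goel (1980) for broken random samples.

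**Optimistic Rates.** In supervised learning, Hanneke et al. (2024) obtained the leading term $O(\sqrt{L^\star d/n})$ and showed that it requires improper learners. Mathiasen et al. (2026) obtained the optimal order in both terms. Our Lemma 3 uses an idea from Hanneke et al.: the region on which nearly optimal classifiers disagree can be charged to $L^\star$.

**Sharp Constants.** Kontorovich and Pinelis (2019) found the constant $0.16997\ldots$ in the supervised agnostic lower bound. It appears below as the smallest possible value of $\Gamma(\mathcal F)/\sqrt d$. Our comparisons with Gaussian problems use Lindeberg's method and Le Cam's theory of limit experiments (van der Vaart, 1998).

## 2 The Exchange Rate and the Class Constant

### 2.1 The Exchange Rate

Picture three types of instances. On types $0$ and $1$ the best prediction is known, though it may err. On type $*$ the label is a fair coin. Learning is difficult only on type $*$, and errors on the other types disturb the count.

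**Definition 1.** Let $Q$ be a law of $(T,y)\in\{*,0,1\}\times\{0,1\}$ with $a=a(Q)=Q(T=*)>0$. Put
$$\operatorname{cost}(Q)=a/2+Q(T\ne *,\ y\ne T).$$
We call $Q$ a *profile* if $y$ is uniform given $T=*$. For $k$ independent draws from $Q$, let
$$K=\#\{j:T_j=*\},\qquad S=\sum_{j:T_j=*}(2y_j-1),\qquad \mathcal O=\Big(T_1,\dots,T_k,\sum_jy_j\Big).$$
The information of a profile is $J(Q)=\mathbb E\big[\mathbb E[S\mid \mathcal O]^2/K\big]$, with $0/0=0$. For $0<L\le1/2$, define
$$W(k,L)=\sup_{\text{profiles }Q:\ \operatorname{cost}(Q)\le L}\frac{a(Q)^2}{J(Q)},\qquad \kappa(k,L)=\frac{2L}{W(k,L)}.$$
We set $W(k,0)=0$ and $\kappa(k,0)=k$.

Completing the square gives
$$J(Q)=\max_w\mathbb E[2wS-Kw^2]=\max_w\frac{(\mathbb E[wS])^2}{\mathbb E[Kw^2]},\tag{2}$$
where $w$ ranges over functions of $\mathcal O$. Both maxima are attained at $w_Q=\mathbb E[S\mid \mathcal O]/K\in[-1,1]$.

We will also use a linear weight, for which $Q$ need not be a profile. Let $r=y-1/2$ if $T=*$, and $r=y-T$ otherwise. Let $w_{\rm lin}=2\sum_jr_j-c$, with $c$ chosen so that $\mathbb E[Kw_{\rm lin}]=0$. Put $\bar\gamma=\mathbb E[2y-1\mid T=*]$. Conditioning on $T_1=*$ shows that
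$$\begin{gathered}\mathbb E[w_{\rm lin}(S-\bar\gamma K)]=ka(1-\bar\gamma^2),\qquad \mathbb E[Kw_{\rm lin}^2]=ka\big(1-\bar\gamma^2+(k-1)\operatorname{Var}(2r)\big),\\ a(1-\bar\gamma^2)\le\operatorname{Var}(2r)\le4\operatorname{cost}(Q)-a.\end{gathered}\tag{3}$$

**Proposition 1.** *Let $\kappa_-=k/(1+2L(k-1))$ and $\kappa_+=(1-(1-2L)^k)/(2L)$.*

*(a) We have $\kappa_-\le\kappa\le\kappa_+\le1.3\,\kappa_-$. In particular $\kappa\asymp1/v$, $W\asymp Lv$, $W\ge4L^2$, and $\kappa(1,L)=\kappa(k,1/2)=1$.*

*(b) If $L\le1/(4k-2)$, then $\kappa=\kappa_+$.*

*(c) For fixed $L\in(0,1/2)$ and all large $k$, we have $\kappa<\kappa_+$.*

**Proof.** (a) By (2) and (3), a profile of cost at most $L$ has
$$a^2/J\le a\big(1+(k-1)(4L-a)\big)/k.$$
The right side increases on $0<a\le2L$, which gives $\kappa\ge\kappa_-$. Next take $a=2L$ and give the remaining mass to $(T,y)=(0,0)$. Then $\mathcal O$ determines $S$, so $J=\mathbb P[K\ge1]$ and $\kappa\le\kappa_+$. Finally, with $x=2L(k-1)$,
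$$\kappa_+=k\int_0^1(1-2Ls)^{k-1}ds\le\kappa_-\cdot\frac{(1+x)(1-e^{-x})}{x}\le1.3\,\kappa_-.$$

(b) Assume $k\ge2$. Let $U=2\sum_{j:T_j\ne*}(y_j-\mathbb E[y_j\mid T_j])$. The sum $S+U$ is a function of $\mathcal O$. Given the types, $S$ and $U$ are independent and centered. On $\{K\ge1\}$,
$$\mathbb E[U^2\mid K]\le z:=2(k-1)(2L-a)/(1-a).$$
Taking $w=(S+U)/K$ in (2) gives $J\ge(1-(1-a)^k)/(1+z)\ge a\kappa_+/(1+z)$. Since $a\le2L\le1/(2k-1)$, we have $1+z\le2L/a$. Hence $2LJ/a^2\ge\kappa_+$.

(c) Use only types $*$ and $0$, with $y\sim\mathrm{Ber}(q)$ on type $0$ and $a=(2L-2q)/(1-2q)$. This profile has cost $L$, and $q=0$ gives the value $\kappa_+$.

Given $K\ge1$, the count is the sum of a $\mathrm{Bin}(K,1/2)$ signal and a $\mathrm{Bin}(k-K,q)$ disturbance. To first order in $q$, a disturbance of one goes undetected unless the signal equals $K$. The expected conditional variance of the signal is therefore $(k-K)(1-2^{-K})q+O(q^2)$. Thus
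$$J=1-(1-a)^k-4qE_k+O(q^2),\qquad E_k=\mathbb E\Big[\frac{(k-K)(1-2^{-K})}{K};\,K\ge1\Big],$$
where $K\sim\mathrm{Bin}(k,a_0)$ in $E_k$ and $a_0=2L$. As $a'(0)=-2(1-a_0)$ and $J\le1$, the derivative of $\log(J/a^2)$ at $q=0$ is at most $4(1-a_0)/a_0-4E_k$. Expanding $1/K$ about $ka_0$ gives
$$E_k=\frac{1-a_0}{a_0}+\frac{1-a_0}{ka_0^2}+O_L(k^{-2}).$$
The derivative is therefore negative for large $k$. ∎

Parts (b) and (c) describe different hard distributions. For small bags, the whole error budget is best spent on ambiguous instances. For large bags, part of it is better spent disturbing the counts.

### 2.2 The Class Constant

**Definition 2.** Let $\pi$ be a finitely supported distribution on $\mathcal X$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. In the *Gaussian game*, a rule observes $\theta+\xi$, where $\theta\in L^2(\pi)$ is unknown and $\xi$ is a standard Gaussian vector of $L^2(\pi)$. It returns $h:\operatorname{supp}\pi\to[0,1]$. Define
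$$\Gamma(\mathcal F,\pi)=\inf_{\text{rules}}\ \sup_\theta\ \max_{f\in\mathcal F}\ \mathbb E\langle\theta,f-h\rangle,\qquad\Gamma(\mathcal F)=\sup_\pi\Gamma(\mathcal F,\pi).$$

**Proposition 2.** *Let $c_\infty=\max_{s\ge0}s\Phi(-s)=0.16997\ldots$*

*(a) We have $c_\infty\sqrt d\le\Gamma(\mathcal F)\le C\sqrt d$. The lower bound is attained by the class of all functions on $d$ points.*

*(b) For finite classes, $\Gamma(\mathcal F)\le\sqrt{\tfrac12\log|\mathcal F|}$. The $2^d$ coordinate functions on $\{0,1\}^{2^d}$ attain this bound up to a factor $1-o(1)$ as $d\to\infty$.*

**Proof.** Returning the $f\in\mathcal F$ that maximizes $\langle\theta+\xi,f\rangle$ shows that
$$\Gamma(\mathcal F,\pi)\le\mathbb E\max_{f\in\mathcal F}\langle\xi,f\rangle=\mathbb E\max_{f\in\mathcal F}\langle\xi,f-\tfrac12\rangle.\tag{4}$$
The upper bound in (b) follows from the Gaussian maximal inequality. For the one in (a), use Dudley's integral and the packing bound of Haussler (1995): members of $\mathcal F$ that pairwise disagree with probability at least $s$ number at most $e(d+1)(2e/s)^d$.

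On a shattered set the game splits into coordinates. At a point $x$, the sign rule has regret $\sqrt{\pi_x}\,s\Phi(-s)$, where $s=\sqrt{\pi_x}|\theta(x)|$. This rule is Bayes when the signs of $\theta$ are independent and uniform. The value is thus $c_\infty\sum_x\sqrt{\pi_x}$, which completes (a).

For the coordinate class, take $\pi$ uniform and $M=2^d$. The functions $\phi_j=2f_j-1$ are orthonormal. Fix $s\in(0,1)$ and any rule. By Bessel's inequality, some $j$ has $\mathbb P_{\theta=0}[\langle\phi_j,2h-1\rangle\ge s]\le1/(s^2M)$. Take $\theta=\mu\phi_j$ with $\mu=(1-s)\sqrt{2\log M}$. By the Neyman–Pearson lemma, the same event now has probability at most $\Phi(\Phi^{-1}(1/(s^2M))+\mu)=o(1)$. The regret is at least $\frac\mu2(1-s-o(1))$. Let $s\to0$. ∎

## 3 Residual Tournament

Subtracting the predictions of a good classifier from a count removes most of its variance.

**Lemma 1.** *Fix a reference classifier $g$ with $s=\mathcal L(g)$, and a function $\phi:\mathcal X\to\{-1,0,1\}$. Two bags give an unbiased estimate of $\mathbb E[(2y-1)\phi(x)]$ with variance at most $CP(\phi\ne0)(s+1/k)$. They also give an unbiased estimate of $s$ with variance at most $Cs(s+1/k)$.*

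**Proof.** Let $r=y-g(x)$, and let $\psi$ be either $\phi(x)$ or $r$. Let $R,\Psi$ and $R',\Psi'$ be the sums of $r,\psi$ over the two bags. These sums are observable, and
$$\frac{(R-R')(\Psi-\Psi')}{2k}+\frac{R\Psi'}{k^2}$$
has mean $\operatorname{Cov}(r,\psi)+\mathbb Er\,\mathbb E\psi=\mathbb E[r\psi]$. The pairs $(\tilde r_j,\tilde\psi_j)=(r_j-r_j',\psi_j-\psi_j')$ are independent and centered, so
$$\mathbb E[(R-R')^2(\Psi-\Psi')^2]\le k\,\mathbb E[\tilde r_1^2\tilde\psi_1^2]+3k^2\,\mathbb E\tilde r_1^2\,\mathbb E\tilde\psi_1^2\le(8k+12k^2s)\,\mathbb E\psi^2.$$
Also $\mathbb E(R\Psi'/k^2)^2\le s\,\mathbb E\psi^2$. Taking $\psi=r$ proves the second claim. For the first, write $(2y-1)\phi=2r\phi+(2g-1)\phi$, and estimate the last term by its average over the instances. ∎

Recall that the median of means of $n'\ge Ct$ independent copies, each of variance $V$, is within $C\sqrt{Vt/n'}$ of the mean with probability $1-e^{-t}$. We apply it to Lemma 1 with $\phi=f'-f$. This gives estimates $\widehat\Delta(f,f')$ of $\mathcal L(f)-\mathcal L(f')$. In a finite class $\mathcal G$, the *score* of $f$ is $\max_{f'\in\mathcal G}\widehat\Delta(f,f')$, and the *winner* is a member of least score.

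**Lemma 2.** *Suppose each $\widehat\Delta(f,f')$ has error at most $\sigma\sqrt{P(f\ne f')}$. Let $f^\circ$ minimize $\mathcal L$ over $\mathcal G$, and let $f$ have score at most that of $f^\circ$. Then*
$$\mathcal L(f)-\mathcal L(f^\circ)\le\min\Big\{C\big(\sigma\sqrt{\mathcal L(f^\circ)}+\sigma^2\big),\ 2\sigma\max_{f'\in\mathcal G}\sqrt{P(f'\ne f^\circ)}\Big\}.$$

**Proof.** Put $\Delta(f)=\mathcal L(f)-\mathcal L(f^\circ)$. Comparing the two scores gives
$$\Delta(f)-\sigma\sqrt{P(f\ne f^\circ)}\le\max_{f'}\Big(\sigma\sqrt{P(f'\ne f^\circ)}-\Delta(f')\Big).$$
The second bound follows at once. For the first, substitute $P(f'\ne f^\circ)\le2\mathcal L(f^\circ)+\Delta(f')$ on both sides and solve for $\Delta(f)$. ∎

**Proposition 3.** *Let $t=d\ell+\log(1/\delta)$, $n\ge C\ell t$ and $L=\min\{L^\star,1/2\}$. There is a proper rule, which does not use $L$, such that with probability $1-\delta$,*
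$$\mathcal L(\widehat f)\le L^\star+C\left(\sqrt{\frac{Lv\,\ell t}{n}}+\frac{v\,\ell t}{n}\right).$$

**Proof.** Split the bags into $O(\ell)$ batches of size $n'\asymp n/\ell$. For each labeling that $\mathcal F$ induces on the instances of the first batch, keep one representative. The resulting class $\mathcal F_0$ has $\log|\mathcal F_0|\le d\ell$ by Sauer's lemma. By the realizable VC bound, its best member $f^\circ$ has $\mathcal L(f^\circ)\le L^\star+Ct/(n'k)$. A union bound makes all estimates below accurate for all pairs in $\mathcal F_0$.

Start from any $g_0$. Let $g_{j+1}$ be the winner in $\mathcal F_0$, computed on a fresh batch with reference $g_j$. Lemma 2 applies with $\sigma^2=C(\mathcal L(g_j)+1/k)t/n'$ and gives
$$\mathcal L(g_{j+1})\le2\mathcal L(f^\circ)+\tfrac12\big(\mathcal L(g_j)+1/k\big).$$
After $\lceil\log_2k\rceil$ rounds we have a reference $g$ with $\mathcal L(g)\lesssim v$. A final round then has $\sigma^2\asymp vt/n'$, and Lemma 2 gives the claim. ∎

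## 4 Weighted Cell Learning Rule

The tournament loses logarithmic and constant factors. Our main rule uses it only to shrink the problem, and spends most of the bags on the part that remains.

### 4.1 Main Result: Sharp Optimistic Rates

**Theorem 1 (Sharp Optimistic Rate).** *There is an absolute constant $C$, and for each $d$ a constant $C_d$, with the following property. For every class $\mathcal F$ of VC dimension $d$, every $k$, and every $n\ge\ell^{C_d}$, there is a learning rule such that for every distribution $\mathcal D$,*
$$\mathbb E\,\mathcal L(\widehat f)\le L^\star+\big(1+Cd^{-1/3}\big)\,\Gamma(\mathcal F)\sqrt{\frac{2L}{\kappa(k,L)\,n}}+\frac{\ell^{C_d}}{\kappa(k,L)\,n},\qquad L=\min\{L^\star,\tfrac12\}.$$

We make three remarks.

- The leading term has no logarithm. Apart from logarithms, it is smaller than the one in (1) by a factor of order $k\sqrt\kappa$.
- The rule does not know $L$. When $L=0$, the bound is a fast rate in the number $nk$ of instances.
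- Our proof gives $C_d=2^{O(d)}$. Proposition 3 is therefore the better guarantee at moderate sample sizes.

The full proof is in Appendix A.

**Proof Sketch.** Local tournaments produce a shortlist of polylogarithmic size, which divides $\mathcal X$ into polylogarithmically many cells. Either some labeling of the cells is much better than every $f\in\mathcal F$, or the shortlist contains an almost optimal member of $\mathcal F$. Cells with a clear majority label are then settled, and the others play the role of type $*$.

Each ambiguous instance receives the weight of its bag, chosen to nearly maximize (2). We sum these weights within each cell. Conditionally on all types and hidden labels, the cells of the instances are independent, so the vector of sums is nearly Gaussian. We pass this vector to a nearly optimal rule for the Gaussian game.

## 5 Lower Bounds

The leading term of Theorem 1 is necessary for each individual class. Put $\omega_d=(\log(2d)/d)^{1/3}$.

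**Theorem 2.** *For every class $\mathcal F$ of VC dimension $d$, every $k\ge1$ and every $L\in(0,1/2]$,*
$$\liminf_{n\to\infty}\sqrt n\,R_n(\mathcal F,k,L)\ge(1-C\omega_d)\,\Gamma(\mathcal F)\sqrt{\frac{2L}{\kappa(k,L)}}.$$

The proof is in Appendix B. Since $W$ and $v$ are nondecreasing in $L$, Theorem 1 gives the matching upper bound on $R_n$. Applying both theorems at bag sizes $k$ and $1$ gives the following.

**Corollary 1 (Value of a Bag).** *Let $d$ exceed an absolute constant. For every class $\mathcal F$ of VC dimension $d$, every $k$ and every $L\in(0,1/2]$,*
$$\limsup_{n\to\infty}\left|\frac{R_n(\mathcal F,k,L)}{R_{\lceil\kappa(k,L)n\rceil}(\mathcal F,1,L)}-1\right|\le C\omega_d.$$

Some condition on the class is needed. Li et al. (2024) point out that for the two constant functions a bag is as useful as $k$ labels, whereas $\kappa(k,1/2)=1$. Corollary 1 shows that this dependence on the class disappears as $d$ grows.

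Proposition 2 makes the risk explicit in two cases. Letting $n\to\infty$ and then $d\to\infty$,
$$R_n\sim c_\infty\sqrt{\frac{2Ld}{\kappa n}}\ \text{ for all functions on $d$ points},\qquad R_n\sim\sqrt{\frac{Ld\log2}{\kappa n}}\ \text{ for the coordinate class}.$$
The second class is the one used by Li et al. (2024, Theorem 4).

## 6 Discussion

For classes of large VC dimension, the leading term of the minimax risk in LLP factors into a class constant and an exchange rate. The class constant is the same as in supervised learning.

Several questions remain. We have no closed form for $\kappa$ when $1/(4k-2)<L<1/2$, and we do not know exactly where $\kappa=\kappa_+$ first fails. The sharp constant is proved in expectation only. The dependence of our lower-order term on $d$ is surely wasteful, and we make no claim of computational efficiency.

## A Proof of Theorem 1

### A.1 Notation and Preliminaries

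Write $X\prec Y$, or $X=O_\ell(Y)$, if $|X|\le\ell^cY$ for an exponent $c$ that depends only on $d$. As $\ell\ge2$, this also absorbs constants that depend on $d$. Write $X\approx Y$ for positive quantities with $X\prec Y\prec X$. Set
$$\tau=\tfrac14d^{-1/3},\qquad\nu=\frac{nL}{v},\qquad\varepsilon=\sqrt{\frac{Lv}{n}}.$$
Then $\varepsilon=\sqrt\nu\,v/n$ and $L=\sqrt\nu\,\varepsilon$. By Proposition 1, $\varepsilon\asymp\sqrt{W/n}$, where $W=W(k,L)$.

Call $\mathcal D$ *noisy* if $\nu\ge\ell^{C'_d}$. We choose $C'_d$ so large that each of the finitely many quantities $O_\ell(\nu^{-1/4})$ below is much smaller than $\tau$. We choose $C_d$ last. This case distinction is used only in the analysis.

Divide the bags into three parts:

- $O(\ell)$ *auxiliary batches* of size $n'\asymp\tau n/\ell$, with at most $\tau n$ bags in total;
- a *mean batch* of $\lfloor\tau n\rfloor$ bags;
- a *main batch* of $n_0\ge(1-2\tau)n$ bags.

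Run the procedure of Proposition 3 on auxiliary batches, with $\delta=(8nk)^{-2}$. It gives the class $\mathcal F_0$ with best member $f^\circ$, a reference $g$ with $\mathcal L(g)\lesssim v$, and the estimates $\widehat\Delta$ of the final round. Put
$$b=Ctn/n'\prec1,\qquad\sigma^2=bv/n.$$
The learner knows $b$. If $\mathcal D$ is noisy, then $\sigma^2=bL/\nu$.

Unless stated otherwise, each later step uses a fresh auxiliary batch. By Lemma 1, Bernstein's inequality and a union bound, the following hold with probability at least $1-1/(nk)$.

- We have $\mathcal L(f^\circ)\le L^\star+\sigma^2$.
- Each estimate of $\mathbb E[(2y-1)\phi]$ with reference $g$ has error at most $\sigma\sqrt{P(\phi\ne0)}$.
- Each empirical frequency $\widehat p$ of a set of mass $p$ has $|\widehat p-p|\le\sigma\sqrt p+\sigma^2$.
- For each classifier $h$ considered with $\mathcal L(h)\lesssim v$, the estimates of $\mathcal L(h)$ and $\mathbb E[y-h]$ have error $\lesssim\sigma\sqrt{\mathcal L(h)}+\sigma^2$.

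Failure adds at most $1/(nk)\le v/n$ to the expected excess risk. From now on we condition on auxiliary batches for which these bounds hold.

### A.2 The Shortlist

Let $M$ be the least integer larger than $e(d+1)(128eb)^d$, so that $M\prec1$. For each power of two $\rho\in[1/(nk),1]$, do the following.

1. Scan $\mathcal F_0$ in order of increasing score. Keep a function as a *center* if its empirical disagreement with each earlier center exceeds $\rho$. Stop after $M$ centers, or when $\mathcal F_0$ is exhausted.
2. For each center, find the winner among the members of $\mathcal F_0$ within empirical distance $\rho$ of it.

The *shortlist* contains all these centers and winners. Its members partition $\mathcal X$ into $m$ nonempty *cells* on which they are all constant. The dual class of $\mathcal F$ has VC dimension less than $2^{d+1}$ (Assouad, 1983), so Sauer's lemma gives $m\prec1$.

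For a cell $c$, let $p_c=P(c)$ and $\beta_c=\mathbb E[(2y-1)\mathbf 1_c(x)]$. Let $h^\circ$ label $c$ by $\mathbf 1\{\beta_c>0\}$. Its errors in $c$ have mass $(p_c-|\beta_c|)/2$, and flipping its label on $c$ costs $|\beta_c|$.

**Lemma 3.** *We always have $\mathcal L(h^\circ)\le L+C(\sigma\sqrt L+\sigma^2)$. If $\mathcal D$ is noisy and $\mathcal L(h^\circ)\ge L^\star-L/M$, then the shortlist contains a function $\widetilde f$ with $\mathcal L(\widetilde f)\le L^\star+C\varepsilon$.*

**Proof.** The shortlist contains the winner of $\mathcal F_0$. The first claim follows from Lemma 2, together with $\mathcal L(h^\circ)\le1/2$ and $L^\star\le2L$.

For the second claim, consider the radius $\rho\in(L/(2b),L/b]$. Since $\mathcal D$ is noisy, this radius is in our grid and $\sigma^2\le\rho/4$. Suppose $f^\circ$ is within empirical distance $\rho$ of a center. The ball around that center has true diameter $O(\rho)$. By Lemma 2, its winner has risk at most $\mathcal L(f^\circ)+C\sigma\sqrt\rho\le L^\star+C\varepsilon$, as required.

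Otherwise the scan found $M$ centers before reaching $f^\circ$. We show that this is impossible. By Lemma 2, each center has risk at most $L^\star+L/M\le\mathcal L(h^\circ)+2L/M$. Let $E$ be the set on which the centers are not all equal. On every cell in $E$, some center differs from $h^\circ$. Hence $\sum_{c\subseteq E}|\beta_c|\le2L$, and
$$P(E)\le2\mathcal L(h^\circ)+2L\le6L.$$
Any two centers disagree with probability at least $\rho/4\ge L/(8b)$. Under $P(\cdot\mid E)$ they therefore disagree with probability at least $1/(64b)$. Haussler's packing bound contradicts the choice of $M$. ∎

### A.3 Settling the Clear Cells

Estimate $p_c$ and $\beta_c$ for every cell. Let $\widehat h$ label $c$ by $\mathbf 1\{\widehat\beta_c>0\}$, and let $\widehat s\ge0$ estimate $\mathcal L(\widehat h)$. Let $A$ be the union of the cells that satisfy
$$\widehat p_c>\frac{\widehat s}{bm^2}\qquad\text{and}\qquad|\widehat\beta_c|\le C_1\sqrt{b(\widehat s+1/k)\,\widehat p_c/n},\tag{5}$$
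where $C_1$ is a large absolute constant. Our output $\widehat f$ will be constant on cells and equal to $\widehat h$ outside $A$. If $A$ is empty, or a later quantity is undefined, we output $\widehat h$.

**A crude bound.** Consider the cells with $|\beta_c|\le C(\sigma\sqrt{p_c}+\sigma^2)$, and let $p$ be their total mass. Summing over them,
$$\sum|\beta_c|\lesssim\sigma\sqrt{mp}+m\sigma^2,\qquad p\le2\mathcal L(h^\circ)+\sum|\beta_c|.$$
Thus $p\lesssim L+m\sigma^2$ and $\sum|\beta_c|\prec\varepsilon+v/n$.

Every cell on which $\widehat h\ne h^\circ$ is of this kind. Since $n\ge\ell^{C_d}$, it follows that $\mathcal L(\widehat h)\lesssim v$ and $\widehat s\lesssim v$. By (5), every cell in $A$ is then also of this kind. Whatever labels we choose on $A$, we obtain
$$\sum_{c\subseteq A}|\beta_c|\prec\varepsilon+v/n,\qquad\mathcal L(\widehat f)\le\mathcal L(h^\circ)+O_\ell(\varepsilon+v/n).\tag{6}$$

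This settles two cases. If $\mathcal D$ is not noisy, then $\varepsilon\prec v/n$, and the excess risk is $O_\ell(v/n)$ by Lemma 3. If $\mathcal D$ is noisy and $\mathcal L(h^\circ)<L^\star-L/M$, then the excess risk is negative, because $L=\sqrt\nu\,\varepsilon$.

**The remaining case.** From now on, $\mathcal D$ is noisy and $\mathcal L(h^\circ)\ge L^\star-L/M$. Then $\widehat s\asymp\mathcal L(\widehat h)\asymp L$.

A cell that fails the first test in (5) has $p_c\lesssim L/(bm^2)$. If $\widehat h\ne h^\circ$ on it, the cost is at most $\sigma\sqrt{p_c}$, so all such cells together cost $O(\varepsilon)$. A cell that passes the first test and fails the second has $|\widehat\beta_c|>\sigma\sqrt{p_c}$, so $\widehat h=h^\circ$ on it. With $\widetilde f$ from Lemma 3, we conclude that
$$\mathcal L(\widehat f)-L^\star\le C\varepsilon+\sum_{c\subseteq A}\beta_c\big(\widetilde f(c)-\widehat f(c)\big).\tag{7}$$

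We may assume that $A$ is nonempty. For $c\subseteq A$, define
$$a=P(A),\qquad \pi_c=p_c/a,\qquad\gamma_c=\beta_c/p_c,\qquad\bar\gamma=\sum_{c\subseteq A}\pi_c\gamma_c.$$
Also put $\widehat a=\sum_{c\subseteq A}\widehat p_c$ and $\widehat\pi_c=\widehat p_c/\widehat a$. Give $x$ the type $T=*$ if $x\in A$, and $T=\widehat h(x)$ otherwise. Let $Q$ be the law of $(T,y)$. From (5), (6) and Lemma 3,
$$L\prec p_c\le a\lesssim L,\qquad|\gamma_c|+|\widehat p_c/p_c-1|\prec\nu^{-1/2},\qquad\operatorname{cost}(Q)\le L+O_\ell(\varepsilon).\tag{8}$$

### A.4 Choosing the Weights

Let $l$ index the instances of the main batch that lie in $A$, and put $z_l=2y_l-1$.

**Lemma 4.** *From the auxiliary batches and the types and counts of the main batch, one can compute weights $q_l$ and a number $\widehat\Lambda$ with the following properties. Let $\Lambda=\sum_lq_lz_l$. Outside an event of probability $O(\nu^{-1/2})$, which is determined by the types and labels,*
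$$\sum_lq_l=0,\qquad\sum_lq_l^2=1,\qquad\sum_l|q_l|^3\prec\nu^{-1/2},$$
$$\Lambda\approx\sqrt\nu,\qquad|\Lambda/\widehat\Lambda-1|\prec\nu^{-1/4},\qquad a/\widehat\Lambda\le(1+C\tau)\sqrt{W/n}.$$

**Proof.** We will choose a bag weight $w=w(\mathcal O)$ and a number $\widehat\lambda$. With $i$ indexing the main bags, put
$$\bar w=\frac{\sum_iK_iw_i}{\sum_iK_i},\qquad D^2=\sum_iK_i(w_i-\bar w)^2.$$
Set $q_l=(w_i-\bar w)/D$ when instance $l$ is in bag $i$, and set $\widehat\Lambda=n_0\widehat\lambda/D$. Adding a constant to $w$ changes none of these outputs. In the analysis we therefore shift $w$ so that $\mathbb E[Kw]=0$.

Write $S^\circ=S-\bar\gamma K$, $\lambda=\mathbb E[wS^\circ]$, $V=\mathbb E[Kw^2]$ and $u=L/v=\nu/n$. We first arrange that
$$|\widehat\lambda/\lambda-1|\prec\nu^{-1/4},\qquad a^2V/\lambda^2\le(1+C\tau)W.\tag{9}$$

**Case 1: $k\widehat s\ge d$.** Take $w=w_{\rm lin}$ and $\widehat\lambda=k\widehat a$. The first part of (9) follows from (3) and (8). Since $a(4\operatorname{cost}(Q)-a)\le4\operatorname{cost}(Q)^2$ and $kL\gtrsim d$, the same equations give
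$$\frac{a^2V}{\lambda^2}\le\frac{4\operatorname{cost}(Q)^2+a/k}{(1-\bar\gamma^2)^2}\le(1+C\tau)\,4L^2\le(1+C\tau)W.$$

**Case 2: $k\widehat s<d$.** Here $kv\prec1$, so $kL\approx u$. Write $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$, which is at most $\|Q-Q'\|_1$. We construct two profiles close to $Q$.

The first is computed by the learner. Let $h$ equal $\widehat h$ outside $A$ and $0$ on $A$, so that $\mathcal L(h)\lesssim L$. The error masses $e_j=Q(T=j,\ y\ne j)$ satisfy
$$e_0=\frac{\mathcal L(h)+\mathbb E[y-h]-a(1+\bar\gamma)}2,\qquad e_1=\frac{\mathcal L(h)-\mathbb E[y-h]}2.$$
Substituting our estimates, and $0$ for $\bar\gamma$, gives $\widehat e_j$ with error $O_\ell(\varepsilon)$. Let $p_T$ be the type masses and $\widehat p_T$ their empirical frequencies. Let $\widehat Q$ be the profile with type masses $\widehat p_T$ and error masses $\widehat e_j$, clipped to $[0,\widehat p_j]$.

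To compare it with $Q$, let $Q'$ have type masses $\widehat p_T$ and the conditional label laws of $Q$. Then $H^2(Q,Q')\lesssim\sigma^2$. Also $e_j|\widehat p_j/p_j-1|\le\sigma\sqrt{e_j}+\sigma^2$, so $\|Q'-\widehat Q\|_1\prec\varepsilon$. Hence $H^2(Q,\widehat Q)\prec\varepsilon$.

The second profile is used only in the analysis. Starting from $Q$, make the label uniform on type $*$. Then move a fraction $\max\{0,1-L/\operatorname{cost}(Q)\}$ of the mass of each outcome with $T=*$ or $y\ne T$ to the outcome $(0,0)$. By (8), the resulting profile $Q^\circ$ has cost at most $L$ and satisfies $\|Q-Q^\circ\|_1\prec\varepsilon$.

The $k$-fold products of $Q$, $\widehat Q$ and $Q^\circ$ are within squared Hellinger distance $O_\ell(k\varepsilon)=O_\ell(u\nu^{-1/2})$ of each other. Under each of them, $\mathbb EK^2\prec u$. For any function with $|\psi|\le3K$ and any two of these laws, Cauchy–Schwarz gives
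$$|\mathbb E\psi-\mathbb E'\psi|\le H\sqrt{2\mathbb E\psi^2+2\mathbb E'\psi^2}\prec u\nu^{-1/4}.\tag{10}$$
The first maximum in (2) is attained with $|w|\le1$, so (10) yields $|J(\widehat Q)-J(Q^\circ)|\prec u\nu^{-1/4}$. By Definition 1, $a(Q^\circ)^2/W\le J(Q^\circ)\le ka(Q^\circ)$. In particular $J(Q^\circ)\approx u$.

Take $w=w_{\widehat Q}$, set to zero where it is undefined, and $\widehat\lambda=J(\widehat Q)$. Under $\widehat Q$ we have $\mathbb E[Kw]=0$ and $\mathbb E[wS]=\mathbb E[Kw^2]=J(\widehat Q)$. By (10), the shift needed under $Q$ is $O_\ell(\nu^{-1/4})$, and each of $\widehat\lambda,\lambda,V$ equals $J(Q^\circ)(1+O_\ell(\nu^{-1/4}))$. Since $a(Q^\circ)=a(1+O_\ell(\nu^{-1/2}))$, this proves (9).

**Concentration.** In Case 1, rescale to
$$(\widetilde K,\widetilde w,\widetilde S)=\big(K/(ka),\ w/\sqrt{ka},\ S^\circ/\sqrt{ka}\big).$$
In Case 2, let $(\widetilde K,\widetilde w,\widetilde S)=(K,w,S^\circ)$. The six variables
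$$\widetilde K,\quad\widetilde K\widetilde w^2,\quad\widetilde w\widetilde S,\quad\widetilde K\widetilde w,\quad\widetilde S,\quad\widetilde K|\widetilde w|^3$$
have first and second absolute moments $O_\ell(u)$. In Case 1 this follows from Rosenthal's and Hölder's inequalities, since $u\asymp1$ and $ka\approx kL\gtrsim1$. In Case 2 each variable is at most $CK$ in absolute value. The first three have means $\approx u$, by (3) in Case 1 and by the preceding paragraph in Case 2. The next two have mean zero.

By Chebyshev's inequality, with probability $1-O(\nu^{-1/2})$, all six sums over the main batch are within $O_\ell(\nu^{3/4})$ of their means. On this event,
$$D^2=n_0V\big(1+O_\ell(\nu^{-1/4})\big),\qquad D\Lambda=\sum_i(w_i-\bar w)S_i^\circ=n_0\lambda\big(1+O_\ell(\nu^{-1/4})\big),$$
and $\sum_l|q_l|^3\prec\nu/\nu^{3/2}$. The lemma follows from (9), $\lambda^2/V\approx u$ and $n_0\ge(1-2\tau)n$. ∎

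### A.5 Reduction to the Gaussian Game

Choose one point in each cell of $A$, and regard $\widehat\pi$ as a distribution on these points. We work in $L^2(\widehat\pi)$, where the constant function $\mathbf 1$ has norm one. Fix a rule $\mathcal A$ for the Gaussian game on $(\mathcal F,\widehat\pi)$ with worst-case regret at most $\Gamma(\mathcal F)+1$.

Let $c_l$ be the cell of instance $l$, and define
$$X_l=\mathbf 1_{c_l}/\widehat\pi_{c_l},\qquad Z=\sum_lq_lX_l.$$
The vector $Z$ is orthogonal to $\mathbf 1$, so we estimate that direction separately. On the mean batch, average the estimates from Lemma 1 with $\phi=\mathbf 1_A$ and reference $g$. Divide by $\widehat a$ to obtain $\widehat\gamma$. By Lemma 1, (6) and (8),
$$\mathbb E\big[a|\widehat\gamma-\bar\gamma|\big]\lesssim\varepsilon/\sqrt\tau.\tag{11}$$

Draw a standard normal $\xi_0$ and an independent standard Gaussian vector $\xi$, and compute
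$$h=\mathcal A\left(\frac{Z+(\widehat\Lambda\widehat\gamma+\xi_0)\mathbf 1+\sqrt\tau\,\xi}{\sqrt{1+\tau}}\right).\tag{12}$$
Set $\widehat f(c)=1$ with probability $h(c)$ for each cell $c\subseteq A$. This completes the definition of the learning rule.

**Moments of $Z$.** Condition on the mean batch and on all types and labels of the main batch, and assume the event of Lemma 4. The weights are now fixed. The cells $c_l$ are independent, with
$$\mathbb P[c_l=c]=\pi_c\frac{1+z_l\gamma_c}{1+z_l\bar\gamma}=\pi_c+\pi_c(\gamma_c-\bar\gamma)\frac{z_l-\bar\gamma}{1-\bar\gamma^2}.\tag{13}$$
Define $\theta(c)=\widehat\Lambda\beta_c/(a\widehat\pi_c)$. Then $\langle\theta,\mathbf 1\rangle=\widehat\Lambda\bar\gamma$, and the sum in (7) has conditional expectation
$$\frac a{\widehat\Lambda}\,\mathbb E\langle\theta,\widetilde f-h\rangle.\tag{14}$$
Since $\sum_lq_l=0$ and $\Lambda|\gamma_c|\prec1$, equation (13) gives
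$$\mathbb EZ(c)=\frac{\pi_c}{\widehat\pi_c}\cdot\frac{\Lambda(\gamma_c-\bar\gamma)}{1-\bar\gamma^2}=\theta(c)-\widehat\Lambda\bar\gamma+O_\ell(\nu^{-1/4}).$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Because $\langle X_l,\phi\rangle=\phi(c_l)$, the vector $X_l$ would have covariance $\Pi$ if $c_l$ had law $\widehat\pi$. By (8) and (13), its actual covariance is within $O_\ell(\nu^{-1/2})$ of $\Pi$. Also $\|X_l\|\prec1$.

**Gaussian replacement.** Average a coordinate of (12) over $\xi_0$ and $\xi$, and view the result as a function of $Z$. It is a $[0,1]$-valued function convolved with $N(0,\tau I)$. Its directional derivatives of orders one to three are therefore at most $C\tau^{-3/2}$.

Replace the summands $q_l(X_l-\mathbb EX_l)$ one at a time by independent $N(0,q_l^2\Pi)$ vectors, using a Taylor expansion with third-order remainder. Then replace $\mathbb EZ$ by $\theta-\widehat\Lambda\bar\gamma\mathbf 1$. The dimension is at most $m\prec1$, so each $\mathbb Eh(c)$ changes by
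$$O_\ell\Big(\nu^{-1/2}\sum_lq_l^2+\sum_l|q_l|^3+\nu^{-1/4}\Big)=O_\ell(\nu^{-1/4}).$$
By (6), the quantity (14) changes by $O_\ell(\varepsilon\nu^{-1/4})$, which is at most $\varepsilon$.

After the replacement, the input to $\mathcal A$ has exactly the law
$$N\Big(\frac{\theta+\zeta\mathbf 1}{\sqrt{1+\tau}},\ I\Big),\qquad\zeta=\widehat\Lambda(\widehat\gamma-\bar\gamma).$$
For this input, the guarantee of $\mathcal A$ gives $\mathbb E\langle\theta,\widetilde f-h\rangle\le\sqrt{1+\tau}\,(\Gamma(\mathcal F)+1)+|\zeta|$.

**Conclusion.** By (6), the exceptional event in Lemma 4 contributes $O_\ell(\varepsilon\nu^{-1/2})\le\varepsilon$. Combining (7), (11), (14) and Lemma 4, the expected excess risk in the remaining case is at most
$$(1+C\tau)\big(\Gamma(\mathcal F)+1\big)\sqrt{W/n}+C\varepsilon/\sqrt\tau.$$
We have $\varepsilon\asymp\sqrt{W/n}$, and $\tau^{-1/2}\lesssim d^{-1/3}\Gamma(\mathcal F)$ by Proposition 2. The display is thus at most $(1+Cd^{-1/3})\Gamma(\mathcal F)\sqrt{W/n}$. All other cases contribute $O_\ell(v/n)$. Since $W=2L/\kappa$ and $v\asymp1/\kappa$, Theorem 1 follows. ∎

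## B Proof of Theorem 2

Realizable distributions show that $R_n\ge0$. By enlarging $C$, we may therefore assume that $d$ exceeds an absolute constant.

### B.1 Construction

To embed a profile, we need two points on which the competing functions have labels $0$ and $1$. We must also allow for the fact that counts may reveal the average of $\theta$ very accurately. Neither requirement changes the Gaussian game much. Let $\Gamma^\circ(\mathcal F,\pi)$ be the value of the game in which the rule observes $\Pi(\theta+\xi)$ and the exact value of $\langle\theta,\mathbf 1\rangle$.

**Lemma 5.** *For $0<\tau\le1/2$, any finitely supported $\pi$, and any nonempty classes $\mathcal G,\mathcal G_1,\dots,\mathcal G_N$,*
$$\Gamma\Big(\bigcup_j\mathcal G_j,\pi\Big)\le\frac{\max_j\Gamma(\mathcal G_j,\pi)}{\sqrt{1-\tau}}+C\sqrt{\frac{\log(2N)}\tau},\qquad\Gamma(\mathcal G,\pi)\le\frac{\Gamma^\circ(\mathcal G,\pi)}{\sqrt{1-\tau}}+\frac1{\sqrt\tau}.$$

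**Proof.** By adding and subtracting multiples of an independent Gaussian vector, split the observation into independent $Z_1\sim N(\theta,I/(1-\tau))$ and $Z_2\sim N(\theta,I/\tau)$.

For the first bound, run a nearly optimal rule for each $\mathcal G_j$ on $\sqrt{1-\tau}\,Z_1$. Among the outputs $h_j$, return the one that maximizes $\langle Z_2,h_j\rangle$. The selection costs at most $2\,\mathbb E\max_j|\langle Z_2-\theta,h_j\rangle|\le C\sqrt{\log(2N)/\tau}$.

For the second, give a nearly optimal rule for $\Gamma^\circ$ the pair $\sqrt{1-\tau}\,(\Pi Z_1,\langle Z_2,\mathbf 1\rangle)$. Given $Z_2$, this is an exact instance of its game with parameter $\sqrt{1-\tau}\,(\theta+\zeta\mathbf 1)$, where $\zeta=\langle Z_2-\theta,\mathbf 1\rangle$. Removing the shift costs at most $\mathbb E|\zeta|\le\tau^{-1/2}$. ∎

**Lemma 6.** *There are points $x_0,x_1$ and a finitely supported $\pi$ on $\mathcal X\setminus\{x_0,x_1\}$ such that the class $\mathcal G=\{f\in\mathcal F:f(x_0)=0,\ f(x_1)=1\}$ satisfies*
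$$\Gamma^\circ(\mathcal G,\pi)\ge(1-C\omega_d)\,\Gamma(\mathcal F).$$

**Proof.** Choose $\pi'$ with $\Gamma(\mathcal F,\pi')\ge\Gamma(\mathcal F)-1$. Let $s$ be a small absolute constant. By the $\varepsilon$-net theorem, some set of $O(d)$ points meets every set $\{f=0\}$ or $\{f=1\}$, $f\in\mathcal F$, of $\pi'$-mass at least $s$. Thus $\mathcal F$ is the union of $O(d^2)$ classes of the form $\mathcal G$ and the two classes $\{f:\pi'(f=j)<s\}$, $j=0,1$.

By (4) and Dudley's integral, each of the last two classes, if nonempty, has value at most $C\sqrt{ds\log(e/s)}\le\Gamma(\mathcal F)/2$. Apply the first part of Lemma 5 with $\tau=\omega_d$, noting that $\sqrt{\log(2d)/\omega_d}=\omega_d\sqrt d$. For large $d$, it shows that one of the classes $\mathcal G$ has $\Gamma(\mathcal G,\pi')\ge(1-C\omega_d)\Gamma(\mathcal F)$.

Let $\pi$ be $\pi'$ conditioned on $\mathcal X\setminus\{x_0,x_1\}$, and let $p$ be the $\pi'$-mass of that set. A rule can output the common labels of $\mathcal G$ at $x_0$ and $x_1$. Hence $p>0$, and rescaling gives $\Gamma(\mathcal G,\pi')\le\sqrt p\,\Gamma(\mathcal G,\pi)$. The second part of Lemma 5 completes the proof. ∎

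In Definition 1, it suffices to consider profiles of cost strictly less than $L$ in which $j$ is a most likely label on type $j$, for $j=0,1$. To see this, rename each of the types $0$ and $1$ by its most likely label. This does not increase the cost. It coarsens $\mathcal O$, so it does not increase $J$. Then mix in a small mass at $(0,0)$. This makes the cost strictly smaller, and $J$ is continuous in $Q$ by (2).

Fix such a profile $Q$, and write $a=a(Q)$ and $J=J(Q)$. We have $J>0$ by (2) and (3). For $\theta\in L^2(\pi)$ and large $n$, define $\mathcal D_{n,\theta}$ by drawing a type $T$ as in $Q$ and proceeding as follows.

- If $T\in\{0,1\}$, set $x=x_T$ and draw $y$ from $Q(\cdot\mid T)$.
- If $T=*$, draw $x\sim\pi$, and draw $y$ with $\mathbb E[2y-1\mid x]=\theta(x)/\sqrt{nJ}$.

For fixed $\theta$, every $f\in\mathcal G$ has risk $\operatorname{cost}(Q)+O(n^{-1/2})$. Hence $L^\star\le L$ for large $n$. Members of $\mathcal G$ are optimal at $x_0$ and $x_1$, so every classifier $h$ satisfies
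$$\mathcal L(h)-L^\star\ge\frac a{\sqrt{nJ}}\max_{f\in\mathcal G}\langle\theta,f-h\rangle.\tag{15}$$

### B.2 The Limit Experiment

Consider one bag when the label bias on type $*$ is a small function $\gamma\in L^2(\pi)$. The bag has finitely many outcomes. Their probabilities are polynomials in $\gamma$, and their support does not depend on $\gamma$. The model is therefore differentiable in quadratic mean at $\gamma=0$.

At $\gamma=0$, the instances of type $*$ are independent of all labels given the types, and their labels are exchangeable given $\mathcal O$. The score in direction $\gamma$ is thus
$$\mathbb E\Big[\sum_{j:T_j=*}\gamma(x_j)(2y_j-1)\ \Big|\ \text{instances and count}\Big]=w_Q\sum_{j:T_j=*}\gamma(x_j).$$
Its second moment, the Fisher information, equals
$$J\,\|\Pi\gamma\|^2+J'\langle\gamma,\mathbf 1\rangle^2,\qquad J'=\mathbb E[K^2w_Q^2]\ge J.$$

We use the asymptotic representation theorem (van der Vaart, 1998, Theorem 7.10). It concerns a model that is differentiable in quadratic mean at $0$ with nonsingular information $\mathcal I$. If a sequence of statistics converges in law under every local parameter $\vartheta/\sqrt n$, then its limit laws are those of a randomized statistic of one observation from $N(\vartheta,\mathcal I^{-1})$.

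In our scaling, that observation consists of $\Pi(\theta+\xi)$ and an independent noisy copy of $\langle\theta,\mathbf 1\rangle$. It can be simulated in the game that defines $\Gamma^\circ$.

Take learners with worst-case excess risk at most $R_n+1/n$. Pass to a subsequence along which $\sqrt nR_n$ tends to its lower limit. Let $h_n$ be the learner's output on $\operatorname{supp}\pi$, averaged over its internal randomness. Along a further subsequence, $h_n$ and the normalized score converge jointly in law under $\theta=0$. By Le Cam's third lemma, $h_n$ then converges in law under every $\theta$.

The representation theorem gives a rule $h$ for the game defining $\Gamma^\circ$ with these limit laws. Since $h_n$ is bounded, (15) yields, for every $\theta$,
$$\liminf_{n\to\infty}\sqrt n\,R_n\ge\frac a{\sqrt J}\max_{f\in\mathcal G}\mathbb E_\theta\langle\theta,f-h\rangle.$$
The supremum of the right side over $\theta$ is at least $(a/\sqrt J)\,\Gamma^\circ(\mathcal G,\pi)$. Taking the supremum over $Q$ and applying Lemma 6 gives
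$$\liminf_{n\to\infty}\sqrt n\,R_n(\mathcal F,k,L)\ge(1-C\omega_d)\,\Gamma(\mathcal F)\sqrt{W(k,L)}.$$
Since $W=2L/\kappa$, this is Theorem 2. ∎
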